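# Frequentist accuracy of Plug & Play posteriors: when smoothing the prior causes overconfidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Plug & Play Langevin algorithm of Laumont et al. does not target the true posterior. Even with a perfect denoiser and no sampling error, it targets the posterior of a Gaussian smoothing of the true prior. One might expect this smoothing to make error bars conservative. This paper determines how far that expectation can fail in linear inverse problems with white Gaussian noise. We compare the actual mean squared error with the average reported posterior variance. For denoising, their ratio is at most 2, in every dimension and for every prior with a finite second moment. The constant 2 is optimal, and it is approached in high dimension with vanishingly small smoothing. For injective operators, we give an explicit spectral bound on the ratio. It is sharp up to a universal factor once an effective number of measurements exceeds a constant times the logarithm of the bound. For operators of bounded condition number, we also find the exact asymptotics in a high-dimensional, weak-smoothing regime. For every non-zero operator with a kernel, the ratio is unbounded. In noiseless inpainting at a standard image size, the smoothed model can be almost certain of a false hypothesis whose prior probability is below $10^{-317}$.

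## 1 Introduction

### 1.1 Bayesian imaging with Plug & Play priors

Consider the recovery of an image $X\in\mathbb R^d$ with distribution $\mu$ from
$$Y=AX+\sigma W,\qquad W\sim\mathcal N(0,\mathrm{Id}),\tag{1}$$
where $A\in\mathbb R^{m\times d}$ is known and $W$ is independent of $X$. Plug & Play methods access $\mu$ through a denoiser trained at a noise variance $\varepsilon>0$. By Tweedie's identity, the optimal denoiser encodes the score of the density $p_\varepsilon$ of $\mu*\mathcal N(0,\varepsilon\,\mathrm{Id})$. Laumont et al. [6] use this to construct the Plug & Play Unadjusted Langevin Algorithm (PnP-ULA). They prove that it approximately samples the *regularised oracle posterior*
$$\pi_\varepsilon(\mathrm dx\,|\,y)\propto \exp[-\|y-Ax\|^2/(2\sigma^2)]\,p_\varepsilon(x)\,\mathrm dx.\tag{2}$$

The frequentist justification of (2) is indirect. The true posterior is calibrated under repetitions of (1), and $\pi_\varepsilon$ converges to it as $\varepsilon\to0$ [6, Proposition 1]. This convergence is established for a fixed prior density, dimension and observation. The frequentist accuracy of Plug & Play models is left in [6] for future work. We ask which guarantees survive when nothing is known about the prior and the dimension is arbitrary.

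### 1.2 Earlier work on the accuracy of Plug & Play inference

Renaud et al. [9, 10] refine the bounds of [6] on the effect of an inexact denoiser, and Cao et al. [2] give lower bounds for Langevin sampling with inexact scores. Siahkoohi and Alemohammad [11] study overconfidence caused by training on earlier reconstructions. Those errors disappear with the oracle denoiser, whereas the error studied here remains.

Two works are closer to our question. Vono, Dobigeon and Chainais [15] bound the effect of Gaussian smoothing on distributions and credible regions. Their total variation and credibility bounds depend on the dimension and on the regularity of the potential. Thong, Kemajou Mbakam and Pereyra [13] measure the coverage of five Bayesian imaging methods, including PnP-ULA, and find that the reported probabilities are generally unreliable. Like them, we average over both the image and the noise.

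Model (2) also amounts to overestimating the noise covariance. It is therefore related to mismatched estimation [14], to exponential weights at high temperature [3, 8], and to approximate Bayesian computation [4]. To our knowledge, none of these works compares the error of (2) with its own posterior variance uniformly over priors.

### 1.3 Contributions summary

We prove upper bounds on the overconfidence of (2) that do not depend on the prior, and we construct examples showing when they are optimal. The main tool is an inequality for the residuals of a posterior with overestimated noise, which remains informative as the true noise vanishes.

Section 2 states the results. Section 3 presents the three lemmas behind them, and Section 4 applies the results to the parameters used in [6]. Section 5 concludes. The appendices contain all proofs.

## 2 Frequentist accuracy of the regularised oracle

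### 2.1 The overconfidence factor

Let $\hat x(y)$ be the mean of $\pi_\varepsilon(\cdot|y)$ and $v(y)$ the trace of its covariance. With $(X,Y)$ drawn from the true model (1), define
$$\mathcal R(\mu)=\mathbb E\|X-\hat x(Y)\|^2,\qquad \mathcal V(\mu)=\mathbb E\,v(Y),\qquad \Omega=\sup_\mu \mathcal R(\mu)/\mathcal V(\mu).$$
The supremum is over priors with a smooth, compactly supported density. For the true posterior, the corresponding ratio equals 1. We assume $\sigma>0$ unless stated otherwise.

These priors have Lipschitz oracle denoisers and meet the assumptions of [6] at the noise level $\varepsilon$. By [6, Proposition 7], $\hat x(y)$ and $v(y)$ are the values that PnP-ULA with the oracle denoiser estimates, in the limit of a long run, a small step-size and a large constraint set.

### 2.2 Denoising

For $\lambda\ge0$ let
$$F(\lambda)=\min_{0\le r<1}\{2\lambda(1-r)-\log(1-r^2)\},$$
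and let $c_\star\approx1.652$ be the unique positive solution of $F(c)=c$ (see Lemma 7).

**Proposition 1.** *Let $A=\mathrm{Id}$ and $\theta=\varepsilon/\sigma^2$.*

*(a) For every $d$ and every prior $\mu$ with a finite second moment,*
$$\mathcal R(\mu)\le\big[1+\min\{1,(c_\star-1)/\theta\}\big]\,\mathcal V(\mu).$$

*(b) Along any sequence of pairs $(d,\theta)$,*
$$\begin{aligned}
\Omega&\to1&&\text{if }\theta\sqrt d\to0,\\
\Omega&\to2&&\text{if }\theta\to0\text{ and }\theta\sqrt d\to\infty,\\
\theta(\Omega-1)&\to c_\star-1&&\text{if }\theta\to\infty\text{ and }d\to\infty.
\end{aligned}$$

*(c) Fix a credibility level in $(0,1)$ and $0<\Lambda<\sqrt2$. In the second regime of (b), there are priors, each a mixture of a Gaussian and a Dirac mass, for which the credible ball centred at $\hat x(Y)$ and dilated by $\Lambda$ contains $X$ with probability tending to 0.*

*Proof.* See Appendices C.2 and D.3.

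Both constants in (a) are thus optimal. Moreover, weaker smoothing can make the worst case worse. In high dimension, as $\varepsilon$ decreases, $\Omega$ passes from about 1 to about 2, and it stays near 2 as long as $\sigma^2/\sqrt d\ll\varepsilon\ll\sigma^2$.

### 2.3 Injective operators

**H1.** *The operator $A$ is injective, with singular values $a_1,\dots,a_d>0$.*

Under H1, set
$$t_i=\frac{\varepsilon}{\varepsilon+\sigma^2/a_i^2},\qquad b_i=1-t_i,\qquad h_i=\frac{b_i^2}{t_i},\qquad K=\sum_it_i^2,$$
and
$$\Psi=1+\frac{\sqrt K\,\|h\|+K h_{\max}}{\sum_ib_i}.$$
The number $K$ is an effective count of the measurements that are precise enough to detect the smoothing.

**Proposition 2.** *Assume H1.*

*(a) Every prior with a finite second moment satisfies $\mathcal R(\mu)\le\sqrt2\,\Psi\,\mathcal V(\mu)$. There is a universal constant $c_0>0$ such that*
$$c_0\min\{\Psi,\mathrm e^{c_0K}\}\le\Omega\le\sqrt2\,\Psi.$$

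*(b) Along any sequence of problems with $t_{\max}\to0$, $\sqrt K h_{\max}/\|h\|\to0$ and $K/\log\Psi\to\infty$,*
$$\Omega\sim1+d^{-1}\|A^\top A\|_{\mathrm F}\,\|(A^\top A)^{-1}\|_{\mathrm F}.$$

*Proof.* See Appendices C.3 and D.2.

Part (a) determines $\Omega$ up to a universal factor whenever $c_0K\ge\log\Psi$. The conditions of (b) hold, for instance, if the condition number of $A$ is bounded and $d^{-1/2}\ll\varepsilon\|A\|^2/\sigma^2\ll1$.

### 2.4 Operators with a kernel

When $A$ is not injective, the marginal of (2) on $(\ker A)^\perp$ is the regularised posterior of the marginal prior. The preceding results therefore apply to the observed part of the image. They have no counterpart for the hidden part.

**Proposition 3.** *Let $A\ne0$ have a non-trivial kernel, and let $\Pi$ be the orthogonal projector onto it.*

*(a) For all $\sigma,\varepsilon>0$, $\Omega=+\infty$.*

*(b) Let $\sigma\ge0$, $s\ge0$ and $k\in\ker A$. For each non-zero singular value $a_i$, put $t_i(s)=\varepsilon/(\varepsilon+s+\sigma^2/a_i^2)$. Define*
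$$w=\prod_i\big(1+t_i(s)^2/4\big)^{-1/4},\qquad \mu=(1-w)\,\mathcal N\big(0,(s+\varepsilon/2)\mathrm{Id}\big)+w\,\mathcal N(k,s\,\mathrm{Id}).$$
*With probability at least $1-2\sqrt w$, the image $X$ comes from the first component, while the law of $\Pi x$ under $\pi_\varepsilon(\cdot|Y)$ differs from $\mathcal N(k,(s+\varepsilon)\Pi)$ by at most $\sqrt w$ on every Borel set.*

*Proof.* See Appendix D.4.

For $\sigma=0$, the posterior is $p_\varepsilon$ conditioned on $Ax=y$, as in the inpainting experiments of [6].

## 3 Theoretical analysis

### 3.1 Notation and normalised model

Assume H1 and rotate coordinates so that $A^\top A$ is diagonal. Put $\tau_i^2=\varepsilon/t_i$ and $U_i=X_i/\tau_i$, and let $\nu$ be the law of $U$. The posterior depends on the data only through a linear statistic, which we again call $Y$, of the form
$$Y_i=U_i+\sqrt{b_i}\,W_i,\qquad i=1,\dots,d.$$
The regularised model treats these noise variances as $b_i+t_i=1$.

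Write $\varphi_v$ for the centred Gaussian density with covariance $\operatorname{diag}(v)$, and $\varphi$ for the standard one. Let $f=\nu*\varphi$ and $q_y(\mathrm du)=\varphi(y-u)\nu(\mathrm du)/f(y)$. Given $(U,Y)$, draw $U'\sim q_Y$, and set
$$\bar u(Y)=\mathbb E[U'|Y],\qquad\omega_i=\mathbb E(Y_i-U_i')^2,\qquad\psi(x)=x-\log(1+x).$$

The first lemma is an application of Stein's identity [12], in the manner of [3, 8].

**Lemma 4.** *Assume H1 and let $\mu$ have a finite second moment. Then*
$$\mathcal V=\varepsilon\sum_i\big(b_i+h_i\,\mathbb E\operatorname{Var}(U_i'|Y)\big),\qquad\mathcal R-\mathcal V=\varepsilon\sum_ih_i(\omega_i-1).\tag{3}$$
*Moreover $\mathcal R(\mu)/\mathcal V(\mu)\le\Omega$, and $\Omega\ge1$.*

*Proof.* See Appendix B.

### 3.2 An inequality for the posterior residuals

By (3), overconfidence requires posterior samples to fit the data less well than the model predicts, although the data are cleaner than the model assumes. The next lemma limits this effect.

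**Lemma 5.** *Under the conditions of Lemma 4, for every $J\subset\{1,\dots,d\}$,*
$$\sum_{i\notin J}\big[\psi(\omega_i-1)-\psi(-t_i)\big]+\sum_{i\in J}\big[\omega_i-\log t_i-F(\omega_i/t_i)\big]\le0.\tag{4}$$

*Proof.* See Appendix C.1.

For $J=\emptyset$, this follows from the usual data processing inequality, and it degenerates as $\sigma\to0$. The terms indexed by $J$ do not degenerate. They are obtained by splitting the smoothing kernel into two equal halves.

### 3.3 Two-component priors

Our examples have a broad component, which almost always generates the image, and a narrow component of tiny weight. After smoothing, the narrow component explains the actual data better than the broad one. A misspecified posterior favours the closest component in relative entropy [1], and here the advantage accumulates over the measurements. The same sensitivity to the noise level in high dimension is used for blind denoising in [5].

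Let $\mathbb E_1$ denote expectation given that $U$ comes from the first component. Let $\varpi(y)$ be the weight of that component in the regularised posterior.

**Lemma 6.** *Assume H1. Let $c\in[0,2]^d$, $z\in\mathbb R^d$ and $\zeta\in(0,1]$ satisfy $\|c\|^2\le4K$, $\|z\|^2\le K/3$ and*
$$\langle c,t\rangle-(1/2+t_{\max})\|c\|^2-\|z\|^2\ge2\zeta K.\tag{5}$$
*Set $w=\mathrm e^{-\zeta K/2}$, $\eta=\mathrm e^{-\zeta^2K/48}$ and $B=\sum_ih_i(c_i+z_i^2)$. For the prior $\nu=(1-w)\mathcal N(0,\operatorname{diag}c)+w\delta_z$, we have $\mathbb E_1\varpi(Y)\le\eta$ and*
$$\mathcal V\le\varepsilon\Big(\sum_ib_i+3\sqrt\eta\,B\Big),\qquad\mathcal R\ge\varepsilon(1-\eta)\big(1-(3\eta)^{1/4}\big)_+^2B.$$

*Proof.* See Appendix D.1.

## 4 Consequences for imaging problems

**Denoising.** The values $\varepsilon=(5/255)^2$ and $\sigma=1/255$ used in [6] give $\theta=25$. For denoising with these values, Proposition 1 gives $\mathcal R\le1.027\,\mathcal V$ for every image size and every prior with a finite second moment.

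**Deblurring.** Let $A$ be a periodic convolution with a non-vanishing transfer function $\hat a$. In the regime of Proposition 2(b),
$$\Omega\sim1+\big(\operatorname{mean}|\hat a|^4\cdot\operatorname{mean}|\hat a|^{-4}\big)^{1/2}.$$
In the extremal example, the well-observed frequencies make the posterior select the wrong component. The poorly observed frequencies then carry the resulting error.

**Inpainting.** The experiment of [6] observes 20% of a $256\times256$ image without noise, so $m=13107$. Apply Proposition 3(b) with $s=0$, after translating the prior by any image $x_0$. Then
$$w=(5/4)^{-m/4}<10^{-317}.$$
With probability $1-w$, the image is $x_0$ plus white noise of about 3.5 grey levels. With probability $w$ it equals $x_0+k$, whose hidden pixels we may choose freely.

Outside an event of probability below $10^{-158}$, the image is of the first kind, and the exact posterior rules out the second. Yet the regularised posterior of the hidden pixels is within $10^{-158}$ of a Gaussian centred at those of $x_0+k$, with a standard deviation of 5 grey levels.

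This failure does not require a singular prior. For any $s>0$, we still have $w\to0$ whenever $\varepsilon\sqrt m/(\varepsilon+s+\sigma^2)\to\infty$.

## 5 Conclusion

The regularised oracle admits a frequentist variance guarantee, uniform over priors, exactly when the non-zero operator $A$ is injective. For denoising, the best universal constant is 2. Our lower bounds concern the target distribution, so they cannot be removed by approximating that target more accurately.

Changing the data does help. If $Z$ is an independent standard Gaussian vector, then $(X+\sqrt\varepsilon Z,\,Y+\sqrt\varepsilon AZ)$ follows the regularised model exactly. Credible regions computed from the perturbed data are therefore calibrated for $X+\sqrt\varepsilon Z$. This is the noisy ABC construction of Fearnhead and Prangle [4], and Proposition 3 shows how much can be lost by omitting it.

Several questions remain open. We have not found the exact value of $\Omega$ for denoising at a fixed $\theta$, nor its order when $K\ll\log\Psi$. Our upper bounds control second moments rather than coverage. Finally, our examples place no uniform bound on the Lipschitz constant of the denoiser, and it would be useful to know how such a bound changes $\Omega$.

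## A Organisation of the appendices

Appendix B proves Lemma 4 and the properties of $F$ that we need. Appendix C proves the upper bounds, and Appendix D proves the lower bounds.

## B Technical results

**Proof of Lemma 4.** The weight $\varphi(y-u)$ is a decreasing function of $\|y-u\|^2$. Chebyshev's association inequality therefore gives
$$\int\|y-u\|^2q_y(\mathrm du)\le\int\|y-u\|^2\nu(\mathrm du).\tag{6}$$
This makes all the expectations below finite and justifies the integration by parts.

A sample $x$ from $\pi_\varepsilon(\cdot|y)$ is obtained by drawing $U'\sim q_y$ and then drawing independent coordinates $x_i/\tau_i\sim\mathcal N(t_iy_i+b_iU_i',\,t_ib_i)$. This proves the formula for $\mathcal V$. With $g(y)=\bar u(y)-y$, it also gives
$$\frac{\hat x_i-X_i}{\sqrt\varepsilon}=\sqrt{t_ib_i}\,W_i+\sqrt{h_i}\,(\bar u_i(Y)-U_i)=\frac{\sqrt{b_i}\,W_i+b_ig_i(Y)}{\sqrt{t_i}}.\tag{7}$$

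Let $S_i=\mathbb E\operatorname{Var}(U_i'|Y)$. Since $\partial_ig_i(Y)=\operatorname{Var}(U_i'|Y)-1$, Stein's identity gives $\mathbb E[W_ig_i(Y)]=\sqrt{b_i}(S_i-1)$. The contributions of coordinate $i$ to $\mathcal R/\varepsilon$ and $\mathcal V/\varepsilon$ are therefore, respectively,
$$b_i/t_i+h_i\big(\mathbb Eg_i^2+2S_i-2\big)\qquad\text{and}\qquad b_i/t_i+h_i(S_i-1).$$
As $\omega_i=\mathbb Eg_i^2+S_i$, this proves (3).

Next, take $U^{(n)}\to U$ in $L^2$, where each $U^{(n)}$ has a smooth, compactly supported density. The first two moments of the corresponding measures $q_y$ converge locally uniformly in $y$. By (6), they are bounded by $C(1+\|y\|^2)$ uniformly in $n$. Uniform integrability gives the convergence of $\mathcal R$ and $\mathcal V$. Hence $\mathcal R(\mu)/\mathcal V(\mu)\le\Omega$.

Finally, for $\nu=\mathcal N(0,n\,\mathrm{Id})$ we have $\omega_i=(n+b_i)/(n+1)^2+n/(n+1)\to1$. By (3), $\Omega\ge1$. ∎

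**Lemma 7.** *The function $F$ is strictly concave and has a unique positive fixed point $c_\star$. We have $F(\lambda)>\lambda$ on $(0,c_\star)$ and $F(\lambda)<\lambda$ on $(c_\star,\infty)$. For $t\in(0,1]$ and $\omega>0$,*
$$\log t+F(\omega/t)\le\min\{F(\omega),\,1+\log(\omega+t/2)\}.\tag{8}$$

*Proof.* The minimiser $r$ in the definition of $F$ solves $r/(1-r^2)=\lambda$. Hence
$$F(\lambda)=\frac{2r}{1+r}-\log(1-r^2),\qquad F'(\lambda)=2(1-r).\tag{9}$$
Thus $F'$ is strictly decreasing, with $F(0)=0$ and $F'(0)=2$. Also $\lambda F'(\lambda)=2r/(1+r)<1$, so the left side of (8) increases with $t$. This gives the first bound in (8).

Using instead the trial value $r=2\lambda/(2\lambda+1)$, we obtain
$$F(\lambda)\le r+\log\frac2{1+r}+\log(\lambda+1/2)\le1+\log(\lambda+1/2).$$
This gives the second bound. It also shows that $F(\lambda)<\lambda$ for large $\lambda$, and the claims about $c_\star$ follow by concavity. ∎

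## C Proofs of the upper bounds

### C.1 Proof of Lemma 5

The law of $(Y,U')$ is absolutely continuous with respect to $\mathrm{Leb}\otimes\nu$, so $\omega_i>0$. We construct two positive random variables of mean one whose product does not involve $\nu$.

For $i\notin J$, let $e_i=0$, $Z_i=Y_i$ and $v_i=\omega_i$. For $i\in J$, define $r_i\in(0,1)$ by $r_i/(1-r_i^2)=\omega_i/t_i$, and set
$$e_i=t_i/2,\qquad\rho_i=(1+r_i)/2,\qquad s_i=t_i(1+r_i)/4,\qquad v_i=\rho_i^2\omega_i+s_i,$$
$$Z_i=U_i'+\rho_i(Y_i-U_i')+\sqrt{s_i}\,G_i.$$
Here the $G_i$ are new independent standard Gaussian variables. In both cases, $v_i=\mathbb E(Z_i-U_i')^2$. Put $\tilde f=\nu*\varphi_{1-e}$ and
$$\Gamma=\prod_{i\in J}\frac{\varphi_{e_i}(Z_i-Y_i)}{\varphi_{s_i}(\sqrt{s_i}G_i)},\qquad E_1=\Gamma\,\frac{\tilde f(Z)}{f(Y)},$$
$$E_2=\Gamma\,\frac{f(Y)}{\tilde f(Z)}\,\frac{\varphi_v(Z-U')}{\varphi(Y-U')}\prod_{i\notin J}\frac{\varphi_1(Y_i-U_i)}{\varphi_{b_i}(Y_i-U_i)}.$$

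The denominator of $\Gamma$ is the conditional density of $Z_J$ given $(U,Y,U')$. Convolving $\tilde f$ with $\varphi_{e_i}$ in each coordinate $i\in J$ gives $f$. Hence $\mathbb EE_1=1$.

The law of $(U,Y,U')$ is $\nu(\mathrm du)\,\varphi_b(y-u)\,\mathrm dy\,q_y(\mathrm du')$. Writing $z_i=y_i$ for $i\notin J$, we find
$$\mathbb EE_2=\int\frac{\varphi_v(z-u')}{\tilde f(z)}\prod_{i\in J}\varphi_{b_i}(y_i-u_i)\varphi_{e_i}(z_i-y_i)\prod_{i\notin J}\varphi_1(z_i-u_i)\;\mathrm dy_J\,\nu(\mathrm du)\,\mathrm dz\,\nu(\mathrm du').$$
For $i\in J$ we have $b_i+e_i=1-e_i$. Integration in $y_J$ therefore turns the two products into $\varphi_{1-e}(z-u)$. Integration in $u$ then cancels $\tilde f(z)$, and so $\mathbb EE_2=1$.

Both $f$ and $\tilde f$ cancel in $E_1E_2$. Thus $\log(E_1E_2)$ is a quadratic polynomial in square-integrable variables. The Cauchy–Schwarz inequality gives $\mathbb E\sqrt{E_1E_2}\le1$, and Jensen's inequality gives $2\,\mathbb E\log(E_1E_2)\le0$.

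It remains to evaluate this expectation coordinate by coordinate. An index $i\notin J$ contributes
$$(\omega_i-1-\log\omega_i)+(\log b_i+1-b_i)=\psi(\omega_i-1)-\psi(-t_i).$$
An index in $J$, with subscripts omitted, contributes
$$\omega+1-\log v+2\log(s/e)-2\big[(1-\rho)^2\omega+s\big]/e.$$
Our choices give
$$v=\frac{t(1+r)}{4(1-r)},\qquad\frac se=\frac{1+r}2,\qquad\frac{2[(1-\rho)^2\omega+s]}e=1+\frac{2r}{1+r}.$$
The contribution is therefore $\omega-\log t+\log(1-r^2)-2r/(1+r)$. By (9), it equals $\omega-\log t-F(\omega/t)$. ∎

### C.2 Upper bounds in Proposition 1

Here $t_i=t=\theta/(1+\theta)$ and $h_i/b_i=1/\theta$. Let $\bar\omega=d^{-1}\sum_i\omega_i$. By (3),
$$\mathcal R/\mathcal V-1\le(\bar\omega-1)_+/\theta.\tag{10}$$

Take $J=\emptyset$ in (4). Convexity gives $\psi(\bar\omega-1)\le\psi(-t)$. With $x=1+\theta$, we have $\psi(\theta)-\psi(-t)=x-1/x-2\log x\ge0$. Since $\psi$ increases on $[0,\infty)$, it follows that $\bar\omega-1\le\theta$.

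Now take $J=\{1,\dots,d\}$. By (8) and concavity, $\bar\omega\le F(\bar\omega)$, so $\bar\omega\le c_\star$. Together with (10), these two bounds prove (a).

For the first limit in (b), let $N\sim\mathcal N(0,\mathrm{Id})$ be independent of $U$, and set
$$L=\varphi_b(N)/\varphi(N),\qquad H=\mathbb E\big[\|N\|^2-d\,\big|\,U+N\big],\qquad\Delta=L-1+\tfrac t2(\|N\|^2-d).$$
A change of measure gives $d(\bar\omega-1)=\mathbb E[LH]$. Since $\mathbb EH=0$,
$$d(\bar\omega-1)=-\tfrac t2\,\mathbb EH^2+\mathbb E[\Delta H]\le\mathbb E\Delta^2/(2t).$$
We have $\mathbb EL^2=(1-t^2)^{-d/2}$, $\mathbb E[L(\|N\|^2-d)]=-td$ and $\operatorname{Var}\|N\|^2=2d$. Hence, when $t^2d\to0$,
$$\mathbb E\Delta^2=(1-t^2)^{-d/2}-1-t^2d/2=O(t^4d^2).$$
By (10), $\Omega-1\le O(t^2d)$. As $\Omega\ge1$, we conclude that $\Omega\to1$. ∎

### C.3 Upper bounds in Proposition 2

Take $J=\{i:t_i>1/2\}$ and let $\xi_i=(\omega_i-1)_+$. For $i\in J$, (8) shows that the corresponding term of (4) is at least
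$$\omega_i-1-\log(\omega_i+t_i/2)\ge\psi(\xi_i)-t_i/2.$$
For the last step, use $\log(\omega_i+t_i/2)\le\log\omega_i+t_i/2$ if $\omega_i\ge1$, and $\log x\le x-1$ otherwise. For $i\notin J$, use $\psi(\omega_i-1)\ge\psi(\xi_i)$. We obtain
$$\sum_i\psi(\xi_i)\le\kappa:=\sum_{i\notin J}\psi(-t_i)+\sum_{i\in J}t_i/2\le K,$$
because $\psi(-t)\le t^2$ on $[0,1/2]$.

For $\xi\ge0$ we have $\log^2(1+\xi)\le2\psi(\xi)$, and hence $\xi\le\sqrt{2\psi(\xi)}+\psi(\xi)$. By (3) and the Cauchy–Schwarz inequality,
$$\frac{\mathcal R}{\mathcal V}\le1+\frac{\sqrt{2\kappa}\,\|h\|+\kappa h_{\max}}{\sum_ib_i}\le\sqrt2\,\Psi.\tag{11}$$

In the setting of (b), $J$ is eventually empty and $2\kappa\sim K$. Also $\kappa h_{\max}=o(\sqrt K\|h\|)$ and $\sum_ib_i\sim d$. Uniformly in $i$, we have $t_i\sim\varepsilon a_i^2/\sigma^2\sim1/h_i$, so
$$\sqrt K\,\|h\|\sim\|A^\top A\|_{\mathrm F}\,\|(A^\top A)^{-1}\|_{\mathrm F}.\tag{12}$$
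The first inequality in (11) now gives the upper bound in (b). ∎

## D Proofs of the lower bounds

### D.1 Proof of Lemma 6

Let $\ell=\log[\varphi(Y-z)/\varphi_{1+c}(Y)]$. For every $\lambda\in[0,1]$,
$$\varpi\le\min\{1,\mathrm e^{-\ell}/w\}\le(w\mathrm e^{\ell})^{-\lambda}.$$
Under the first component, $Y_i=\sqrt{c_i+b_i}\,G_i$ with $G$ standard Gaussian. Therefore
$$2\,\mathbb E_1\ell=\sum_i\Big[\log(1+c_i)-c_i+\frac{c_it_i}{1+c_i}\Big]-\|z\|^2\ge2\zeta K.$$
Here we used (5), $\log(1+x)\ge x-x^2/2$ and $1/(1+x)\ge1-x$. Moreover,
$$\mathbb E_1\ell-\ell=\sum_i\big[\alpha_i(G_i^2-1)/2-\beta_iG_i\big],$$
where $\alpha_i=c_i(c_i+b_i)/(1+c_i)\le c_i$ and $\beta_i^2=z_i^2(c_i+b_i)\le3z_i^2$.

Take $\lambda=\zeta/12$, so that $\lambda\alpha_i\le1/2$. The standard Laplace transform computation for Gaussian quadratic forms, as in [7], gives
$$\log\mathbb E_1\mathrm e^{\lambda(\mathbb E_1\ell-\ell)}=\sum_i\Big[\frac{\psi(-\lambda\alpha_i)}2+\frac{\lambda^2\beta_i^2}{2(1-\lambda\alpha_i)}\Big]\le\lambda^2\Big(\frac{\|\alpha\|^2}2+\|\beta\|^2\Big)\le3\lambda^2K.$$
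Thus $\mathbb E_1\varpi\le\exp(-\lambda\zeta K/2+3\lambda^2K)=\eta$.

Next, $\mathbb E[\sum_ih_i(U_i'-z_i)^2|Y]=\varpi Q$, where
$$Q=\sum_ih_i\Big[\Big(\frac{c_iY_i}{1+c_i}-z_i\Big)^2+\frac{c_i}{1+c_i}\Big].$$
In particular, $\varpi Q$ bounds both $\sum_ih_i\operatorname{Var}(U_i'|Y)$ and $\sum_ih_i(\bar u_i-z_i)^2$.

Since $b_i\le1$, the mean of $Q$ is at most $B$ under either component. Every Gaussian variable $N$ satisfies $\mathbb EN^4\le3(\mathbb EN^2)^2$, so Minkowski's inequality gives $\mathbb E_1Q^2\le3B^2$. Consequently $\mathbb E_1[\varpi Q]\le\sqrt{3\eta}\,B$. As $w\le\eta\le1$,
$$\mathbb E[\varpi Q]\le(\sqrt{3\eta}+w)B\le3\sqrt\eta\,B.$$
With (3), this proves the bound on $\mathcal V$.

By (7), $(\hat x-X)/\sqrt\varepsilon$ is the sum of the two vectors with coordinates
$$\sqrt{t_ib_i}\,W_i+\sqrt{h_i}\,(z_i-U_i)\qquad\text{and}\qquad\sqrt{h_i}\,(\bar u_i-z_i).$$
Under the first component, their $L^2$ norms are at least $\sqrt B$ and at most $(3\eta)^{1/4}\sqrt B$, respectively. That component has probability at least $1-\eta$. The triangle inequality gives the bound on $\mathcal R$. ∎

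### D.2 Lower bounds in Proposition 2

By Lemma 4, we may use the priors of Lemma 6. Set
$$n_i=\min\{1,\sqrt K h_i/\|h\|\},\qquad c=\gamma(t+n),$$
with $0<\gamma<1/(1+2t_{\max})$. Since $\|n\|^2\le K$, we have $c\in[0,2]^d$, $\|c\|^2\le4K$ and $\|t+n\|^2\le2\langle t,t+n\rangle$. As $\langle t,t+n\rangle\ge K$, it follows that
$$\langle c,t\rangle-(1/2+t_{\max})\|c\|^2\ge\gamma\big[1-\gamma(1+2t_{\max})\big]K.\tag{13}$$

(a) Take $\gamma=1/6$. Let $z$ be supported on one coordinate where $h_i$ is largest, with $\|z\|^2=K/24$. By (13), condition (5) holds with $\zeta=1/48$.

The inequality $\min\{1,x\}\ge x-x^2$ gives $\langle h,n\rangle\ge\sqrt K\|h\|-Kh_{\max}$. Hence
$$B\ge\frac{\langle h,n\rangle}{48}+\frac{Kh_{\max}}{24}\ge\frac{\Psi-1}{48}\sum_ib_i.$$
If $\eta\le1/48$, Lemma 6 gives $\mathcal R\ge\varepsilon B/5$, and therefore
$$\Omega\ge\frac1{10}\min\Big\{\frac{\Psi-1}{48},\frac1{3\sqrt\eta}\Big\}.$$
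If $\eta>1/48$, then $K$ is bounded by a universal constant. In both cases the claim follows, using $\Omega\ge1$ and taking $c_0$ small enough.

(b) Fix $\gamma\in(0,1)$ and take $z=0$. Eventually $n=\sqrt K\,h/\|h\|$, and (5) holds with $\zeta=\gamma(1-\gamma)/4$. Then
$$B=\gamma\Big(\sum_ib_i^2+\sqrt K\|h\|\Big)\le\Psi\sum_ib_i.$$
Since $\sqrt K\|h\|\ge\langle t,h\rangle=\sum_ib_i^2$, we have $\Psi\ge2-o(1)$. The assumption $K/\log\Psi\to\infty$ therefore implies $\eta\to0$ and $\sqrt\eta\,\Psi\to0$. Lemma 6 yields
$$\Omega\ge(\gamma-o(1))\big(1+\sqrt K\|h\|/d\big).$$
We conclude by using (12) and letting $\gamma\to1$. ∎

### D.3 Lower bounds in Proposition 1

The second limit in (b) is the case $A=\mathrm{Id}$ of Proposition 2(b).

For (c), take the prior of Appendix D.2(b) with $2\gamma>\Lambda^2$. We drop the subscripts of $t_i,b_i,h_i,\tau_i$. Then $c_i=2\gamma t$, $z=0$ and $B\le2d$.

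In probability, $\varpi(Y)\to0$. The posterior is therefore within $o(1)$ in total variation of $\mathcal N(\tau tY,\varepsilon b\,\mathrm{Id})$. Its mean satisfies
$$\|\hat x-\tau tY\|^2\le\varepsilon\varpi Q=o_{\mathbb P}(\varepsilon d).$$
The credible ball thus has radius $(1+o_{\mathbb P}(1))\sqrt{\varepsilon d}$. Under the first component, $X-\tau tY$ is a centred Gaussian vector with covariance $\varepsilon(tb+2\gamma b^2)\mathrm{Id}$. Hence $\|X-\hat x\|^2=(2\gamma+o_{\mathbb P}(1))\varepsilon d$, which proves (c).

For the third limit in (b), fix a number $c\in(1,c_\star)$. Let $\nu$ give weight $1-1/d$ to the uniform distribution on the centred sphere of radius $\sqrt{cd}$, and weight $1/d$ to $\delta_0$. Since $b\to0$, we have $\|Y\|^2/d\to c$ in probability.

For $d\ge4$, one coordinate of a uniform point on the unit sphere has density at most $\sqrt d\,(1-x^2)^{(d-3)/2}$. With $\lambda=\sqrt{cd}\,\|Y\|/(d-3)$, we get
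$$\varpi\le d^{3/2}\,\mathrm e^{-cd/2}\int_{-1}^1\mathrm e^{(d-3)[\lambda x+\frac12\log(1-x^2)]}\mathrm dx\le2d^{3/2}\exp\Big\{-\frac{cd}2+(d-3)\Big(\lambda-\frac{F(\lambda)}2\Big)\Big\}.$$
In probability, $\lambda\to c$. The exponent divided by $d$ therefore tends to $(c-F(c))/2$, which is negative by Lemma 7. Thus $\varpi\to0$ in probability. By Fatou's lemma and bounded convergence,
$$\bar\omega\ge d^{-1}\mathbb E[(1-\varpi)\|Y\|^2]\ge c-o(1),\qquad d^{-1}\sum_i\mathbb E\operatorname{Var}(U_i'|Y)\le c\,\mathbb E\varpi\to0.$$
Lemma 4 gives $\liminf\theta(\Omega-1)\ge c-1$. Letting $c\to c_\star$ and using part (a) completes the proof. ∎

### D.4 Proof of Proposition 3

(a) Choose a unit right singular vector $\mathsf e_1$ with $a_1>0$, and normalise this coordinate as in Section 3.1. For $n>0$, $w\in(0,1)$ and $k\in\ker A$, let
$$\mu=(1-w)\delta_0+w\,\delta_{n\tau_1\mathsf e_1+k}.$$
Let $I$ be the indicator of the second atom, and let $P$ be its weight in the regularised posterior. The law of $(I,P)$ does not depend on $k$, and
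$$P\le\frac w{1-w}\,\mathrm e^{nY_1-n^2/2}.$$
Up to terms independent of $k$, we have $\mathcal R=\|k\|^2\,\mathbb E(I-P)^2$ and $\mathcal V=\|k\|^2\,\mathbb E[P(1-P)]$.

As $w\to0$, $P\to0$ pointwise. Therefore $\mathbb E(I-P)^2\ge w(1-o(1))$. Given $I=0$, we have $Y_1\sim\mathcal N(0,b_1)$, so
$$\mathbb EP\le w\,\mathrm e^{-t_1n^2/2}+o(w).$$
Letting first $\|k\|\to\infty$ and then $w\to0$, the ratio $\mathcal R/\mathcal V$ has lower limit at least $\mathrm e^{t_1n^2/2}$. By dominated convergence, replacing the atoms with sufficiently narrow smooth bumps changes $\mathcal R$ and $\mathcal V$ arbitrarily little. Since $n$ is arbitrary, $\Omega=+\infty$.

(b) In singular coordinates, the observed variables are $X_i+(\sigma/a_i)W_i$ for $a_i>0$. Divide each by $(\varepsilon+s+\sigma^2/a_i^2)^{1/2}$, and abbreviate $t_i(s)$ to $t_i$. Under each component, these coordinates are independent centred Gaussians. Their variances are:

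- $1-t_i/2$ under the true first component;
- $1+t_i/2$ under the smoothed first component;
- $1$ under the smoothed second component.

It follows that
$$\mathbb E_1\varpi\le\frac1w\prod_i\int_{\mathbb R}\frac{\varphi_{1+t_i/2}(y)\,\varphi_{1-t_i/2}(y)}{\varphi_1(y)}\,\mathrm dy=\frac1w\prod_i(1+t_i^2/4)^{-1/2}=w.$$
By Markov's inequality, the event that $X$ comes from the first component and $\varpi\le\sqrt w$ has probability at least $(1-w)(1-\sqrt w)\ge1-2\sqrt w$.

Within each smoothed component, $\Pi x$ is independent of the data. Its posterior law is therefore
$$\varpi\,\mathcal N\big(0,(s+3\varepsilon/2)\Pi\big)+(1-\varpi)\,\mathcal N\big(k,(s+\varepsilon)\Pi\big),$$
which proves the claim. ∎
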